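\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\dist}{\mathcal{D}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\ObsSeq}{\mathsf{ObsSeq}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\zero}{\mathbf{0}}

\title{Games with Probabilistic Uncertainty and Partial-observation Games:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a game with probabilistic uncertainty, a controller sees the state only
through a noisy sensor. Chatterjee, Chmelik and Majumdar gave polynomial-time
reductions from these games to partial-observation stochastic games and from
POMDPs to these games, and derived complexity bounds for sure, almost-sure and
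positive winning. We give a short proof of both reductions and of all the
bounds, for the game as they describe it, in which each sensor reading is drawn
once and then remembered. Each reduction only renames what the players see.
The formula for the probability measure in their paper defines a different
process, in which all past readings are redrawn in every round. We show that
this formula has to be corrected: if it is taken literally, almost-sure safety
is undecidable and their theorem is false.
\end{abstract}

\section{Introduction}

A controller acts on what its sensors report, while its specification concerns
what the system really does. When the two agree, controller synthesis amounts
to solving a perfect-observation game on a graph~\cite{BL69}. When the sensors
reveal only a fixed function of the state, it amounts to solving a
partial-observation game. The qualitative analysis of such games is well
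understood, for deterministic dynamics~\cite{Reif84,CDHR07} as well as
stochastic dynamics~\cite{BBG08,BGG17,CDH10}.

Chatterjee, Chmelik and Majumdar~\cite{CCM12} considered sensors that report a
whole state, but possibly the wrong one. They called the resulting model
\emph{games with probabilistic uncertainty}. Their main result reduces these
games to partial-observation games, reduces partially observable Markov
decision processes (POMDPs) to these games, and deduces the bounds in
Table~\ref{tab}. Their proof takes six lemmas, five of them by induction. It
studies the distribution of the observed history given the true one, and it
translates strategies back and forth, in one direction by averaging over all
observed histories.

We prove the result with two lemmas of a few lines each. For the first
reduction we keep the product construction of~\cite{CCM12}, which is also the
standard way to remove random observations from a
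POMDP~\cite[Remark~1]{CCGK14}. We compare the \emph{joint} probabilities of
true and observed histories, and these agree factor by factor. For the second
reduction we change the construction. The sensor of~\cite{CCM12} reports a
uniformly random state of the current observation class, and the effect of
this noise must then be averaged out. Our sensor reports a \emph{fixed
representative} of the class, so that the game is the POMDP itself with its
observations renamed. As in~\cite{CCM12}, the complexity bounds then follow
from known bounds for the standard models.

One definition of~\cite{CCM12} must be corrected. In the description of the
game given there, in the definition of outcomes, and in the product
construction, each reading is drawn once. The displayed recursion for the
probability measure instead redraws all past readings in every round. We use
the measure of the game as described, and for it we prove every assertion of
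the main theorem, \cite[Theorem~3]{CCM12}. We do not prove that theorem for the
literal recursion, because it is then false: Section~\ref{sec:tiling} shows
that problems which it places in EXPTIME become undecidable. The proof of the
main theorem, in Sections~\ref{sec:forward} and~\ref{sec:backward}, does not
depend on Section~\ref{sec:tiling}.

\section{Games with Probabilistic Uncertainty}\label{sec:games}

We write $\dist(X)$ for the set of probability distributions on a finite set
$X$. Probabilities that are part of an input are rational.

\smallskip\noindent{\em Game structures.}
A \emph{game with probabilistic uncertainty} is a tuple
$G=(L,\Sigma_I,\Sigma_O,\Delta,\un)$ together with an initial location
$\ell_0\in L$. Here $L$, $\Sigma_I$ and $\Sigma_O$ are finite sets of
locations, input letters and output letters,
$\Delta:L\times\Sigma_I\times\Sigma_O\to\dist(L)$ is the transition function,
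and $\un:L\to\dist(L)$ is the \emph{sensor}. The sensor is
\emph{deterministic} if every $\un(\ell)$ is a point mass.

\smallskip\noindent{\em Runs and plays.}
In round $j$ the game is in a location $\ell_j$, and a \emph{reading} $m_j$ is
drawn from $\un(\ell_j)$. Player~1 chooses $a_j\in\Sigma_I$, then Player~2
chooses $b_j\in\Sigma_O$, and $\ell_{j+1}$ is drawn from
$\Delta(\ell_j,a_j,b_j)$. This produces a \emph{run}
$(\ell_0,m_0)\,a_0b_0\,(\ell_1,m_1)\,a_1b_1\ldots$, and erasing the readings
gives its \emph{play}. The \emph{true} and \emph{observed histories} in round
$j$ are
\[
\rho_j=\ell_0\,a_0b_0\,\ell_1\ldots\ell_j
\qquad\text{and}\qquad
\rho'_j=m_0\,a_0b_0\,m_1\ldots m_j .
\]

\smallskip\noindent{\em Strategies.}
A strategy of Player~1 assigns a distribution
$\alpha(\rho'_j)\in\dist(\Sigma_I)$ to each observed history. A strategy of an
\emph{all-powerful} Player~2 assigns a distribution
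$\beta(\rho_j,\rho'_j,a_j)\in\dist(\Sigma_O)$ to the two histories and the
current input. In the variant where Player~2 is \emph{not all-powerful},
$\beta$ may depend only on $(\rho_j,a_j)$.

\smallskip\noindent{\em Probability measure and outcomes.}
Under $\alpha$ and $\beta$, the prefix of a run up to $(\ell_n,m_n)$ has
probability
\begin{equation}\label{eq:joint}
\un(\ell_0)(m_0)\,\prod_{j<n}
\alpha(\rho'_j)(a_j)\cdot\beta(\rho_j,\rho'_j,a_j)(b_j)\cdot
\Delta(\ell_j,a_j,b_j)(\ell_{j+1})\cdot\un(\ell_{j+1})(m_{j+1}).
\end{equation}
These numbers determine a probability measure on runs, and
$\Prb^{\alpha,\beta}$ denotes its image on plays. This is the corrected
definition announced above. An \emph{outcome} is the play of a run all of whose
prefixes have positive probability; these are exactly the outcomes
of~\cite{CCM12}.

\smallskip\noindent{\em Winning objectives.}
For a set $F\subseteq L$, the \emph{reachability}, \emph{safety},
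\emph{B\"uchi} and \emph{coB\"uchi} objectives consist of the plays with
$\ell_j\in F$ for some $j$, all $j$, infinitely many $j$, and all but finitely
many $j$, respectively. For $p:L\to\mathbb{N}$, the \emph{parity} objective
consists of the plays for which $\liminf_j p(\ell_j)$ is even.

\smallskip\noindent{\em Sure, almost-sure and positive winning.}
A strategy $\alpha$ is \emph{sure winning} for an objective $\phi$ if, for
every $\beta$, all outcomes lie in $\phi$. It is \emph{almost-sure winning} if
$\Prb^{\alpha,\beta}(\phi)=1$ for every $\beta$, and \emph{positive winning} if
$\Prb^{\alpha,\beta}(\phi)>0$ for every $\beta$. Asking whether such a strategy
exists gives fifteen decision problems, which we divide into four groups:
\begin{itemize}
\item[(A)] sure winning for each of the five objectives, and almost-sure safety;
\item[(B)] almost-sure reachability and B\"uchi, and positive safety and coB\"uchi;
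\item[(C)] positive reachability;
\item[(D)] almost-sure coB\"uchi and parity, and positive B\"uchi and parity.
\end{itemize}

\section{Partial-observation Stochastic Games}

\noindent{\bf Partial-observation games.}
A \emph{partial-observation game} has a finite state space $S=S_1\uplus S_2$.
For $i=1,2$ it has a finite action set $A_i$, a transition function
$\delta_i:S_i\times A_i\to\dist(S_{3-i})$, and a partition $\Obs_i$ of $S$ into
\emph{observations}. Player~$i$ moves in the states of $S_i$. A strategy of
Player~$i$ chooses a distribution on $A_i$ as a function of the
$\Obs_i$-classes of the states visited so far and of all the actions played so
far. The game is \emph{one-sided} if $\Obs_2$ consists of singletons.

From a given initial state, the probability of a finite path is the product of
the probabilities of its actions and transitions. The outcomes are the infinite
paths all of whose prefixes have positive probability. Objectives and winning
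modes are as in Section~\ref{sec:games}.

\smallskip\noindent{\bf Special class: POMDPs.}
A \emph{POMDP} $(S,A,\delta,\Obs)$, with $\delta:S\times A\to\dist(S)$, is the
same model without Player~2. We write $\obs(s)$ for the class of $s$ in $\Obs$.

The following bounds are the only results on these models that we use. They
are also the starting point of~\cite{CCM12}; see~\cite{CDH13} for a survey.

\begin{theorem}[\cite{Reif84,CDHR07,BD08,BBG08,BGG17,CD10,CDGH10,CDH10}]\label{thm:known}
\begin{enumerate}
\item For one-sided games, the problems in (A) and (B) are in EXPTIME, and (C)
is in PTIME.
\item For general partial-observation games, the problems in (A) and (C) are in
EXPTIME, and those in (B) are in 2EXPTIME.
\item For POMDPs, the problems in (A) and (B) are EXPTIME-hard, and those in
(D) are undecidable.
\end{enumerate}
\end{theorem}

\section{Reduction: Games with Probabilistic Uncertainty to Partial-observation Games}
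\label{sec:forward}

Given $G$, we follow~\cite{CCM12} and store the current reading in the state.
The game $H$ has states $S_1=L\times L$ and $S_2=L\times L\times\Sigma_I$,
and actions $A_1=\Sigma_I$ and $A_2=\Sigma_O$. Action $a$ leads from $(\ell,m)$
to $(\ell,m,a)$ with probability~1, and
\[
\delta_2\bigl((\ell,m,a),b\bigr)(\ell',m')=\Delta(\ell,a,b)(\ell')\cdot\un(\ell')(m').
\]
The first state is $(\ell_0,m)$ with probability $\un(\ell_0)(m)$. Player~1
observes the component $m$. Player~2 observes the whole state if he is
all-powerful, so that $H$ is then one-sided, and observes the component $\ell$
otherwise. Each state inherits its priority, or its membership in $F$, from its
component $\ell$.

\begin{lemma}\label{lem:forward}
For both variants of Player~2, every objective above and every winning mode,
Player~1 wins $G$ if and only if she wins $H$.
\end{lemma}

\begin{proof}
A state $(\ell,m,a)$ repeats the preceding state and action, and observing it
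tells neither player anything new. Omit these states. The paths of $H$ then
become the runs of $G$. The objective is unaffected, since we have only removed
one repetition of each $\ell_j$.

When Player~1 moves in round $j$ of $H$, she has seen $\rho'_j$. When Player~2
moves, he has seen $(\rho_j,\rho'_j,a_j)$ if he is all-powerful, and
$(\rho_j,a_j)$ otherwise. Thus the strategies of $H$ are the strategies of $G$.
Under $\alpha$ and $\beta$, the probability of a prefix in $H$ is
$\un(\ell_0)(m_0)$ times, for each round $j$, the factor
\[
\alpha(\rho'_j)(a_j)\cdot\beta(\rho_j,\rho'_j,a_j)(b_j)\cdot
\delta_2\bigl((\ell_j,m_j,a_j),b_j\bigr)(\ell_{j+1},m_{j+1}).
\]
This is~\eqref{eq:joint}. So every pair of strategies has the same measure and
the same outcomes in the two games. \qed
\end{proof}

To give $H$ a single initial state, prepend a Player-2 state with an
observation of its own, treated like $\ell_0$ by the objective, in which every
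action leads to the initial distribution. This does not change the winner. A
winning strategy of $H$ still wins if it ignores the extra action, and a
winning strategy of the new game yields one of $H$ when the extra action is
fixed.

\section{Reduction: POMDPs to Games with Probabilistic Uncertainty}
\label{sec:backward}

Given a POMDP $M=(S,A,\delta,\Obs)$, choose a representative $r(o)\in o$ of
each class $o\in\Obs$. Let $G=(S,A,\{\bot\},\Delta,\un)$, with the initial
state and the objective of $M$, where
\[
\Delta(s,a,\bot)=\delta(s,a)
\qquad\text{and}\qquad
\un(s)\text{ is the point mass at }r(\obs(s)).
\]
Player~2 has only one strategy, so his two variants coincide.

\begin{lemma}\label{lem:backward}
For every objective above and every winning mode, Player~1 wins $M$ if and only
if she wins $G$.
\end{lemma}

\begin{proof}
Omit the letter $\bot$. Where Player~1 sees $o_0a_0o_1\ldots o_j$ in $M$, she
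sees $r(o_0)\,a_0\,r(o_1)\ldots r(o_j)$ in $G$, and no other observed histories
can occur. Since $r$ is injective, this renaming identifies her strategies in
the two models. In~\eqref{eq:joint} the factors $\un$ and $\beta$ are now equal
to~1. What remains is
$\prod_{j<n}\alpha(\rho'_j)(a_j)\cdot\delta(s_j,a_j)(s_{j+1})$, the probability
of the path $s_0a_0\ldots s_n$ in $M$. So every strategy has the same measure
and the same outcomes in $M$ and in $G$. \qed
\end{proof}

We can now prove the main theorem of~\cite{CCM12}.

\begin{theorem}\label{thm:main}
Equip games with probabilistic uncertainty with the measure~\eqref{eq:joint}.
For each of the fifteen problems, these games reduce in polynomial time to
partial-observation games (one-sided ones if Player~2 is all-powerful), and
POMDPs reduce in polynomial time to these games. Moreover:
\begin{enumerate}
\item \emph{(All-powerful Player~2).} The problems in (A) and (B) are
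EXPTIME-complete, and (C) is PTIME-complete.
\item \emph{(Not all-powerful Player~2).} The problems in (A) are
EXPTIME-complete. Those in (B) are in 2EXPTIME and EXPTIME-hard. Problem (C) is
in EXPTIME and PTIME-hard.
\item \emph{(Undecidability).} In both variants, the problems in (D) are
undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Both constructions take polynomial time. Lemma~\ref{lem:forward} transfers the
upper bounds of Theorem~\ref{thm:known}, and Lemma~\ref{lem:backward} transfers
EXPTIME-hardness and undecidability.

It remains to show that (C) is PTIME-hard.\footnote{In~\cite{CCM12} this is
deduced from POMDPs, but positive reachability for POMDPs is
NLOGSPACE-complete~\cite[Theorem~1]{CDH10}. We use the usual evaluation game of
a circuit instead.}
Evaluating a monotone circuit of fan-in two is PTIME-hard~\cite{Gol77}. Take
the nodes of the circuit as locations, start at the output, and let the sensor
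report the true location. Player~1's letter selects a child of an OR gate, and
Player~2's letter selects a child of an AND gate. The circuit inputs are
absorbing, and $F$ is the set of true inputs. If the output is true, Player~1
can keep the play on true nodes, and so surely reaches $F$. Otherwise Player~2
can keep it on false nodes, and $F$ is never reached. \qed
\end{proof}

\begin{table}[h]
\centering
\begin{scriptsize}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Sure} & \multicolumn{2}{c|}{Almost-sure} & \multicolumn{2}{c|}{Positive}\\
\cline{2-7}
 & All-powerful & Not all-powerful & All-powerful & Not all-powerful & All-powerful & Not all-powerful\\
\hline
Safety       & EXP & EXP & EXP & EXP & EXP & 2EXP, EXP\\
Reachability & EXP & EXP & EXP & 2EXP, EXP & PTIME & EXP, PTIME\\
B\"uchi      & EXP & EXP & EXP & 2EXP, EXP & Undecidable & Undecidable\\
coB\"uchi    & EXP & EXP & Undecidable & Undecidable & EXP & 2EXP, EXP\\
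Parity       & EXP & EXP & Undecidable & Undecidable & Undecidable & Undecidable\\
\hline
\end{tabular}
\end{scriptsize}
\medskip
\caption{The bounds of Theorem~\ref{thm:main}, for the
measure~\eqref{eq:joint}. A single class means completeness. A pair gives the
upper bound and then the lower bound.}\label{tab}
\end{table}

\section{Reduction: Tiling to Games with Redrawn Readings}\label{sec:tiling}

This section only justifies the correction of the measure. For true and
observed histories $\rho$ and $\rho'$ with the same letters, put
$\ObsSeq(\rho)(\rho')=\prod_j\un(\ell_j)(m_j)$. In~\cite{CCM12} the probability
$Q$ of a true history is defined by $Q(\ell_0)=1$ and, for $\rho$ ending in
$\ell$,
\begin{equation}\label{eq:redraw}
Q(\rho\,ab\,\ell')=Q(\rho)\cdot\sum_{\rho'}\ObsSeq(\rho)(\rho')\cdot
\alpha(\rho')(a)\cdot\beta(\rho,\rho',a)(b)\cdot\Delta(\ell,a,b)(\ell').
\end{equation}
Thus every round uses a fresh reading of the entire true history.

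\begin{example}
Let $L=\Sigma_I=\{0,1\}$, let Player~2 have one letter, and let all values of
$\Delta$ and $\un$ be uniform. Let $\alpha$ always play the first reading
$m_0$. In every outcome, and in the game $H$, the sequence of inputs is
constant. Under~\eqref{eq:redraw} the inputs are independent fair coins, so the
set of all outcomes has probability~0. This contradicts
\cite[Lemma~2]{CCM12}, which equates $Q$ with the measure of $H$. The error is
in \cite[Lemma~1]{CCM12}, which takes $\ObsSeq(\rho)$ to be the conditional
distribution in $H$ of the observed history given $\rho$. But $\rho$ contains
the input $a_0$, and here $a_0$ reveals $m_0$.
\end{example}

By the proof of Lemma~\ref{lem:forward}, the only measure on plays that agrees
with $H$ is the one given by~\eqref{eq:joint}. One might still hope to
keep~\eqref{eq:redraw} and find another reduction. This is impossible.

\begin{theorem}\label{thm:undec}
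If the measure is defined by~\eqref{eq:redraw}, then almost-sure safety and
almost-sure reachability are undecidable, even when Player~2 has a single
letter.
\end{theorem}

The idea is that two readings of one history behave like two teammates with
different information. Such teams are a classical source of
undecidability~\cite{PR79}, and testing two observers against a tiling is a
known technique~\cite{BGIZ02,BvdB15}. Here the second teammate sees the move of
the first, so we mask that move with a one-time pad.

\begin{proof}
Let $D=\{\zero,e_1,e_2\}\subseteq\mathbb{Z}^2$ consist of the origin and the
two unit vectors. Take a set of tiles $T=\mathbb{Z}/q\mathbb{Z}$ and relations
$R_{e_1},R_{e_2}\subseteq T^2$, and let $R_{\zero}$ be equality. A
\emph{tiling} of $X\subseteq\mathbb{Z}^2$ is a map $\tau:X\to T$ such that
$(\tau(z),\tau(z+d))\in R_d$ whenever $d\in D$ and $z,z+d\in X$. It is
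undecidable whether $\mathbb{Z}^2$ has a tiling~\cite{Ber66}. By K\"onig's
lemma, it has one if every finite square has one. We write $t[0],t[1]$ for the
coordinates of $t\in T^2$, and add pairs coordinatewise.

\smallskip\noindent{\em The game.}
Let $\Sigma_I=T^2\cup\{\pass\}$. A \emph{secret} is a triple
$c=(d,k,i)\in D\times T^2\times\{0,1,*\}$.
\begin{enumerate}
\item The game spells a random word $\triangleright\,u\,c\,v\,\#$, one symbol
per round, where $u,v\in D^*$ and $c$ is a secret. Until a secret appears, the
next symbol is uniform among the vectors in $D$ and the secrets. Afterwards it
is uniform in $D\cup\{\#\}$. The location stores the current symbol and, once
it has appeared, the secret. Before $\#$, any input other than $\pass$ leads to
a sink $\lose$.

\item At $\#$ Player~1 plays a letter $a$. The game moves to a location
$(c,a)$, where she plays a letter $a'$. It then enters a sink $\win$ if
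\begin{itemize}
\item $a=\pass$ and $i\ne *$; or
\item $a\in T^2$, $a-k\in R_d$ and, unless $i=*$, also $a'\in T^2$ and
$a'[i]=(a-k)[i]$.
\end{itemize}
Otherwise it enters $\lose$.

\item The sensor reports only the current symbol, and a fixed symbol after
$\#$, with one exception. In the round that spells $c=(d,k,i)$ it reports
$(d,k)$ if $i=*$. If $i\in\{0,1\}$, it reports either $(d,k)$ or the vector
$i\cdot d\in D$, each with probability $1/2$. (Formally, the possible reports
are extra unreachable locations, with uniform transitions among them.)
\end{enumerate}
The objective is to avoid $\lose$. A sink is reached with probability~1, so
almost-sure winning for this objective is the same as for reaching $\win$.

Apart from its end markers, the word is read either as the \emph{edge view}
$u\,(d,k)\,v$ or as the \emph{vertex view} $u\,(i\cdot d)\,v\in D^*$.
Under~\eqref{eq:redraw}, the letters $a$ and $a'$ are chosen on two independent
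views of the word.

\smallskip\noindent{\em From a tiling to a strategy.}
Let $\tau$ tile $\mathbb{Z}^2$. Player~1 passes before $\#$. On an edge view,
let $z$ be the sum of the vectors in $uv$ and let $t=(\tau(z),\tau(z+d))$. Her
choice for $a$ is $t+k$, and her choice for $a'$ is $t$. On a vertex view with
sum $z'$, her choice for $a$ is $\pass$, and her choice for $a'$ is
$(\tau(z'),\tau(z'))$.

If the first view is a vertex view, then $i\neq *$ and she wins. Otherwise
$a-k=t\in R_d$. If $i\ne*$, the second view is the same edge view or a vertex
view with sum $z+i\cdot d$. In both cases $a'[i]=t[i]$, so she wins.

\smallskip\noindent{\em From a strategy to a tiling.}
Let $\alpha$ avoid $\lose$ almost surely. Replacing each distribution of
$\alpha$ by one letter of its support gives no new history positive
probability, so we may assume that $\alpha$ is deterministic. It must pass
before $\#$, so every word is spelled with positive probability. Let $g(w,a)$
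be its choice of $a'$ on the vertex view $w$ after the letter $a$.

Fix $u,v\in D^*$ and $d\in D$, and let $f(k)$ be its choice of $a$ on the edge
view $u\,(d,k)\,v$. The secret $(d,k,*)$ forces $f(k)\in T^2$ and
$f(k)-k\in R_d$. For each of the secrets $(d,k,0)$ and $(d,k,1)$, the edge view
is followed by the vertex view with positive probability. Hence
\[
f(k)-k=\bigl(\,g(u\zero v,f(k))[0],\ g(udv,f(k))[1]\,\bigr)\in R_d
\qquad\text{for all }k\in T^2 .
\]
This equation recovers $k$ from $f(k)$, so $f$ is a permutation of $T^2$.
Choose $k$ with $f(k)=(0,0)$, and write $\tau_i(w)=g(w,(0,0))[i]$. We obtain
\[
\bigl(\tau_0(u\zero v),\ \tau_1(udv)\bigr)\in R_d
\qquad\text{for all }u,v\in D^*\text{ and }d\in D .
\]
The case $d=\zero$ shows that $\tau_0=\tau_1$ on words containing $\zero$. For
$0\le x,y<N$, consider the word
$w_{x,y}=e_1^{\,x}\,\zero^{N-x}\,e_2^{\,y}\,\zero^{N-y}$. It contains $\zero$,
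and increasing $x$ or $y$ by one replaces one $\zero$ by $e_1$ or $e_2$,
respectively. So $(x,y)\mapsto\tau_0(w_{x,y})$ tiles the $N\times N$ square.
As $N$ is arbitrary, $\mathbb{Z}^2$ has a tiling. \qed
\end{proof}

\begin{remark}
The correction matters only for the reduction to partial-observation games and
the upper bounds, and only for almost-sure and positive winning. Sure winning
is defined from outcomes, which we have not changed. For a deterministic sensor
the sum in~\eqref{eq:redraw} reduces to one term, and the two measures
coincide. Section~\ref{sec:backward} uses only deterministic sensors, so
Lemma~\ref{lem:backward} and all hardness and undecidability assertions of
Theorem~\ref{thm:main} hold for both measures.
\end{remark}

\section{Conclusion}

When each reading is drawn once and remembered, a game with probabilistic
uncertainty is a partial-observation game whose state includes the reading, and
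a POMDP is a game with probabilistic uncertainty whose sensor is deterministic.
These two identifications, with the known bounds and the circuit game, give all
the bounds of~\cite{CCM12}. When past readings are redrawn in every round,
almost-sure safety and reachability are already undecidable. We have not
addressed the gaps in Table~\ref{tab} for a Player~2 who is not all-powerful,
which~\cite{CCM12} also leaves open.

\begin{thebibliography}{99}

\bibitem{BBG08}
C.~Baier, N.~Bertrand, and M.~Gr\"o{\ss}er.
On decision problems for probabilistic B\"uchi automata.
In \emph{FoSSaCS}, 2008.

\bibitem{Ber66}
R.~Berger.
The undecidability of the domino problem.
\emph{Memoirs of the AMS}, 66, 1966.

\bibitem{BGIZ02}
D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein.
The complexity of decentralized control of Markov decision processes.
\emph{Mathematics of Operations Research}, 27(4), 2002.

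\bibitem{BGG17}
N.~Bertrand, B.~Genest, and H.~Gimbert.
Qualitative determinacy and decidability of stochastic games with signals.
In \emph{LICS}, 2009; \emph{Journal of the ACM}, 64(5), 2017.

\bibitem{BD08}
D.~Berwanger and L.~Doyen.
On the power of imperfect information.
In \emph{FSTTCS}, 2008.

\bibitem{BvdB15}
D.~Berwanger and M.~van den Bogaard.
Consensus game acceptors and iterated transductions.
arXiv:1501.07131, 2015.

\bibitem{BL69}
J.~R. B\"uchi and L.~H. Landweber.
Solving sequential conditions by finite-state strategies.
\emph{Transactions of the AMS}, 138, 1969.

\bibitem{CCGK14}
K.~Chatterjee, M.~Chmel\'{\i}k, R.~Gupta, and A.~Kanodia.
Optimal cost almost-sure reachability in POMDPs.
arXiv:1411.3880, 2014.

\bibitem{CCM12}
K.~Chatterjee, M.~Chmelik, and R.~Majumdar.
Equivalence of games with probabilistic uncertainty and partial-observation games.
arXiv:1202.4140; also in \emph{ATVA}, LNCS 7561, pages 385--399, 2012.
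All our references are to the arXiv version.

\bibitem{CD10}
K.~Chatterjee and L.~Doyen.
The complexity of partial-observation parity games.
In \emph{LPAR}, 2010.

\bibitem{CDGH10}
K.~Chatterjee, L.~Doyen, H.~Gimbert, and T.~A. Henzinger.
Randomness for free.
In \emph{MFCS}, 2010.

\bibitem{CDH10}
K.~Chatterjee, L.~Doyen, and T.~A. Henzinger.
Qualitative analysis of partially-observable Markov decision processes.
In \emph{MFCS}, 2010. arXiv:0909.1645.

\bibitem{CDH13}
K.~Chatterjee, L.~Doyen, and T.~A. Henzinger.
A survey of partial-observation stochastic parity games.
\emph{Formal Methods in System Design}, 43:268--284, 2013.

\bibitem{CDHR07}
K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Algorithms for omega-regular games with imperfect information.
\emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{Gol77}
L.~M. Goldschlager.
The monotone and planar circuit value problems are log space complete for P.
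\emph{SIGACT News}, 9(2), 1977.

\bibitem{PR79}
G.~L. Peterson and J.~H. Reif.
Multiple-person alternation.
In \emph{FOCS}, 1979.

\bibitem{Reif84}
J.~H. Reif.
The complexity of two-player games of incomplete information.
\emph{Journal of Computer and System Sciences}, 29(2), 1984.

\end{thebibliography}

\end{document}
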